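# On Knowledge-Based Abstraction With Minimization: A Short Proof From One Invariant

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the algorithm KAM of Majumdar, Ozay and Schmuck, which computes finite abstractions for output-feedback control. Their main theorem states that, once all reachable outputs have been explored, the extracted system is a *sound abstraction* of the plant's external trace system, and a *sound realization* if the algorithm's cover has stabilized. We make two contributions. (I) We give a short proof of both statements that needs no premise on outputs. As in the original proof, *realization* means that the three inclusions defining a sound abstraction are equalities, and *stabilized* means that no block is ever split again. Both readings matter: in particular, the second statement is false under the printed definition of realization. (II) We show that a non-blocking extracted system contains all traces of the plant and, after stabilization, is bisimilar to the external trace system.

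## 1 Introduction

A controller that sees only the outputs of a plant must base its decisions on the input/output history. To synthesize such a controller by finite-state methods, one needs a finite system that accounts for these histories.

Several lines of work address this problem. Finite plants are handled by the knowledge-based subset construction [12], and infinite plants with observable state by feedback refinement relations [13], which were extended to output feedback in [3, 14]. Lee and Yannakakis [5] interleave reachability with bisimulation minimization, and [2] does the same for simulation. Majumdar, Ozay and Schmuck [6] combine the subset construction with refinement in the style of [5] in their algorithm KAM (*Knowledge-based Abstraction with Minimization*).

The main theorem on KAM is [6, Thm. 4.6], and the only proof we know is the original one. It relates the plant to its subset construction (Prop. 4.1), argues that every explored subset has a unique block (Lem. A.2), relates subsets to blocks by a three-way case distinction (Prop. 4.7), and composes the two relations (Prop. A.1). This note makes two contributions.

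**(I)** We prove the theorem directly, without these four steps and without its premise on outputs. The first claim follows by unfolding a definition. The second rests on one invariant: *the successors of a node's block are covered by the blocks of its children*. Once splitting has stopped, this forces each block to have the same future traces as the subset it generalizes.

We read "realization" and "stabilized" as the proof in [6] does, namely as equality in the defining inclusions and as the absence of further splits. The second claim becomes false if the printed definition of realization is taken literally (Ex. 5.1), or if the cover is merely constant as a set (Ex. 5.2).

**(II)** The definition of sound abstraction in [6] allows a history to be related to no abstract state. Our invariant excludes this when the extracted system is non-blocking, and then yields a bisimulation after stabilization. The premise on outputs is no substitute for non-blocking (Ex. 5.3). We make no claim about when KAM terminates or stabilizes.

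The techniques are standard. The invariant is of the kind used for labeled unwindings [7], and its proof is the usual worklist argument [4]. From it we obtain trace inclusions by simulation [8], in one case up to unions as in [1], and we merge subsets with equal futures as in [10]. The idea that a concrete exploration is exact once preconditions refine nothing further also appears in [9, 5]. For partition refinement in general, see [11].

## 2 Preliminaries

**Notation.** We write $f:A\rightrightarrows B$ for a set-valued map and call it *strict* if all its values are nonempty. Maps are extended to sets by taking unions. The empty word is $\varepsilon$.

**Systems.** We use tuples $S=(X,X_0,U,F,Y,H)$ with states $X$, initial states $\emptyset\ne X_0\subseteq X$, finite nonempty input and output sets $U$ and $Y$, transitions $F:X\times U\rightrightarrows X$, and an output map $H:X\to Y$. Such a tuple is *non-blocking* if $F$ is strict. As in [6], the plant $S$ is always non-blocking, and its $X_0$ is a union of classes $H^{-1}(y)$. We impose neither condition on an abstraction $\widehat S=(\widehat X,\widehat X_0,U,\widehat F,Y,\widehat H)$ unless we say so.

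**Trace Semantics.** For $d\subseteq X$ put $d\cdot uy=F(d,u)\cap H^{-1}(y)$, and iterate this to define $d\cdot w$ for $w\in(UY)^*$. The endpoints of finite paths from $X_0$ with a given input/output history $\rho\in Y(UY)^*$ are given by

$$\mathrm{LastX}_S(y)=X_0\cap H^{-1}(y),\qquad \mathrm{LastX}_S(\rho uy)=\mathrm{LastX}_S(\rho)\cdot uy. \tag{1}$$

The *external prefixes* are $\mathrm{EPrefs}(S)=\{\rho\mid \mathrm{LastX}_S(\rho)\neq\emptyset\}$. The same definitions apply to $\widehat S$.

The *future* of $d\subseteq X$, always taken in the plant, is $L(d)=\{w\mid d\cdot w\ne\emptyset\}$. It is empty exactly when $d$ is, and

$$L(d)=\bigcup_{x\in d}L(\{x\}),\qquad L(d\cdot uy)=\{w\mid uyw\in L(d)\}. \tag{2}$$

## 3 Sound Abstractions for Output Feedback

The *external trace system* $S^\star$ of [6] has states $X^\star=\mathrm{EPrefs}(S)$, initial states $X_0^\star=H(X_0)$, and transitions $F^\star(\rho,u)=\{\rho uy\mid y\in Y\}\cap X^\star$. Its output $H^\star(\rho)$ is the last letter of $\rho$.

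**Definition 3.1.** Let $\alpha:X^\star\rightrightarrows\widehat X$ have inverse $\gamma$. Then $\widehat S$ is a *sound abstraction* of $S^\star$, written $S^\star\preccurlyeq_\alpha\widehat S$, if

- (A1) $\alpha(X_0^\star)\subseteq\widehat X_0$,
- (A2) $\alpha(F^\star(\rho,u))\subseteq\widehat F(\alpha(\rho),u)$ for all $\rho\in X^\star$ and $u\in U$, and
- (A3) $H^\star(\gamma(q))\subseteq\{\widehat H(q)\}$ for all $q\in\widehat X$.

It is a *sound realization*, written $S^\star\cong_\alpha\widehat S$, if all these inclusions are equalities.

*Remark 1.* Conditions (A1)–(A3) are those of [6, Def. 3.1], and the equalities are what the proofs of [6, Props. 4.1 and 4.7] check in order to conclude $\cong$. The printed definition asks instead for the converse relation $\widehat S\preccurlyeq_\gamma S^\star$, which fails already for a one-state plant (Ex. 5.1).

As usual, $\alpha$ is a *bisimulation* if every initial state on either side is related to an initial state on the other, related states have equal outputs, and for any two related states every $u$-successor of either is related to a $u$-successor of the other.

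## 4 Computing Abstractions

### 4.1 Knowledge Abstraction with Minimization

**Algorithm Description.** KAM grows a forest with input-labeled edges. A node $t$ carries a *cell* $c_t\subseteq X$, the set of states consistent with its history, and a *block* $q_t$ that generalizes the cell. A node is *expanded* once its children have been created. We write $\mathrm{PostQ}_u(t)$ for the union of the current blocks of its $u$-children.

**Algorithm 1** (KAM, restated from [6, Alg. 2]).

```
 1  Cover ← { H⁻¹(y) | y ∈ H(X) }
 2  for each y ∈ H(X₀): create a root with block and cell H⁻¹(y)
 3  repeat
 4    for each node t that is a leaf when this iteration starts:
 5      for each u, y with c' := c_t·uy ≠ ∅, and each minimal q' in {q ∈ Cover | c' ⊆ q}:
 6        give t a u-child with block q' and cell c'
 7      if c_t ≠ q_t: Refine(t)
 8    extract Ŝ
 9  until every node has the same block and cell as some expanded node

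10  function Refine(t)
11    q ← q_t;   s ← { x ∈ q | F(x,u) ⊆ PostQ_u(t) for all u ∈ U }
12    if s ≠ q:                                            (a "split")
13      Cover ← Cover ∪ {s}
14      for each node r with q_r = q and c_r ⊆ s: q_r ← s
15      for each edge p → r with q_r = s and c_p ≠ q_p: Refine(p)
```

Two facts can be read off the algorithm.

- (N1) Cells never change and blocks only shrink. Always $\emptyset\neq c_t\subseteq q_t$, and $H$ is constant on $q_t$. We call this constant the *output* of $t$.
- (N2) An expanded node $t$ has a $u$-child with output $y$ iff $c_t\cdot uy\ne\emptyset$, and every such child has cell $c_t\cdot uy$. (A minimal $q'$ exists in line 5 because $\mathtt{Cover}$ is finite and contains $H^{-1}(y)$.)

The system $\widehat S$ extracted in line 8 has the blocks of all nodes as its states and the blocks of the roots as its initial states. It has a transition $q_{t'}\in\widehat F(q_t,u)$ for every node $t$ and $u$-child $t'$ of $t$, and $\widehat H(q_t)$ is the output of $t$. By (N1) roots keep their blocks, so $\widehat X_0=\{H^{-1}(y)\mid y\in H(X_0)\}$.

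*Remark 2.* The inclusion in line 14 is printed as $\subset$ in [6]. We read it as $\subseteq$, since the accompanying text has the refined node itself receive the block $s$. In [6], nodes with equal history, block and cell are identified. This only pools their edges and affects none of our arguments. We omit the optional early exit, as we treat the system extracted in *any* iteration.

**Termination.** We say that $\mathtt{Cover}$ *has stabilized* at the end of an iteration if no split occurs when the run is continued. This is the property used in the proof of [6, Prop. 4.7]. It holds in particular if the loop exits in line 9.

### 4.2 Finite-State Abstractions

**Theorem 4.1.** *Let $\widehat S$ be extracted in some iteration of $\mathrm{KAM}(S)$, and let $\alpha$ be the restriction of $\mathrm{LastX}_{\widehat S}$ to $X^\star$.*

*(a) $S^\star\preccurlyeq_\alpha\widehat S$.*

*(b) If $\mathtt{Cover}$ has stabilized, then $S^\star\cong_\alpha\widehat S$, i.e., (A1)–(A3) are equalities.*

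*(c) If $\widehat S$ is non-blocking, then $\alpha$ is strict. If moreover $\mathtt{Cover}$ has stabilized, then $\alpha$ is a bisimulation.*

Parts (a) and (b) are [6, Thm. 4.6], read as in Rem. 1, without its premise that every reachable output occurs at an expanded node. Part (c) is an addition. We first establish the invariant and its consequence for futures.

**Lemma 4.2.** *At the end of every iteration, every expanded node $t$ satisfies*

$$F(q_t,u)\subseteq \mathrm{PostQ}_u(t)\qquad\text{for all }u\in U. \tag{3}$$

*Proof.* By (N1) and (N2), $F(c_t,u)\subseteq\mathrm{PostQ}_u(t)$ at all times after $t$ is expanded. So (3) holds whenever $c_t=q_t$. It also follows that any call $\mathrm{Refine}(t)$ has $c_t\subseteq s$. Lines 11–14 of that call therefore leave $q_t=s$, which gives (3).

Consider the last step so far that either expanded $t$ or changed the block of a child of $t$. It is followed by line 7 or line 15, respectively, which either finds $c_t=q_t$ or calls $\mathrm{Refine}(t)$. Thus (3) holds at some moment after that step. From then on its left side cannot grow and its right side cannot shrink. ∎

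**Lemma 4.3.** *If $\mathtt{Cover}$ has stabilized, then $L(q_t)=L(c_t)$ for every node $t$.*

*Proof.* The inclusion $\supseteq$ holds since $c_t\subseteq q_t$. For the converse, let the run continue; no block changes any more. We show by induction on the length of words that $L(q_t)\subseteq L(c_t)$, simultaneously for all nodes ever created. The empty word lies in $L(c_t)$ as $c_t\neq\emptyset$.

Let $uyw\in L(q_t)$. We may assume that $t$ is eventually expanded, for otherwise the loop exits and some expanded node has the same block and cell. By (2) there is $x\in q_t\cdot uy$ with $w\in L(\{x\})$. By (3), $x$ lies in the block of a $u$-child $t'$ of $t$. Then $t'$ has output $y$, and $w\in L(q_{t'})$. Induction and (N2) give $w\in L(c_{t'})=L(c_t\cdot uy)$, that is, $uyw\in L(c_t)$. ∎

*Proof of Thm. 4.1.*

▶ (a) Applied to $\widehat S$, equation (1) gives $\alpha(y)\subseteq\widehat X_0$ and $\alpha(\rho uy)\subseteq\widehat F(\alpha(\rho),u)$, and shows that every state in $\alpha(\rho)$ has output $H^\star(\rho)$. These are (A1)–(A3).

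▶ (b) We show by induction on $\rho\in Y(UY)^*$ that

$$q\in\mathrm{LastX}_{\widehat S}(\rho)\quad\Longrightarrow\quad L(q)=L(\mathrm{LastX}_S(\rho)). \tag{4}$$

For $\rho=y$ we have $q=H^{-1}(y)=\mathrm{LastX}_S(y)$. Now let $q\in\mathrm{LastX}_{\widehat S}(\rho uy)$. Then $q$ is the block of a $u$-child with output $y$ of some node $t$ with $q_t\in\mathrm{LastX}_{\widehat S}(\rho)$. Lem. 4.3 and induction give $L(c_t)=L(q_t)=L(\mathrm{LastX}_S(\rho))$. Hence, by Lem. 4.3, (N2) and (2),

$$L(q)=L(c_t\cdot uy)=L(\mathrm{LastX}_S(\rho)\cdot uy).$$

This proves (4). As blocks are nonempty, (4) implies $\mathrm{EPrefs}(\widehat S)\subseteq X^\star$, and the equalities follow.

▷ (A1): Every $q\in\widehat X_0$ lies in $\alpha(y)$ for $y=\widehat H(q)\in X_0^\star$.

▷ (A2): Every $q\in\widehat F(\alpha(\rho),u)$ lies in $\mathrm{LastX}_{\widehat S}(\rho uy)$ for $y=\widehat H(q)$. So $\rho uy\in X^\star$, and $q\in\alpha(F^\star(\rho,u))$.

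▷ (A3): Every $q\in\widehat X$ is reached in $\widehat S$ along a branch of the forest, so $\gamma(q)\ne\emptyset$.

▶ (c) If $\widehat S$ is non-blocking, every $q\in\widehat X$ is the block of an expanded node, and (3) gives

$$F(q,u)\subseteq\bigcup\{q'\mid q'\in\widehat F(q,u)\}. \tag{5}$$

The initial blocks cover $X_0$. Hence every path $x_0u_0x_1\ldots$ of $S$ lifts step by step to a path $q_0u_0q_1\ldots$ of $\widehat S$ with $x_k\in q_k$, and so with the same outputs. Thus $\alpha$ is strict.

Suppose also that $\mathtt{Cover}$ has stabilized. Initial states are matched by $y\leftrightarrow H^{-1}(y)$, and outputs agree by (A3). Let $q\in\alpha(\rho)$. By equality in (A2), every $u$-successor of $q$ is related to a $u$-successor of $\rho$. Conversely, let $\rho uy\in X^\star$. Then $uy\in L(q)$ by (4), so some state in $F(q,u)$ has output $y$. By (5) it lies in some $q'\in\widehat F(q,u)$, and $q'\in\alpha(\rho uy)$ by (1). ∎

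## 5 Examples

The following examples are not used in the proof. They show why Thm. 4.1 is phrased as it is. Each has a single input, which we omit, and each satisfies the premise on outputs of [6, Thm. 4.6].

**Example 5.1 (Realization).** Let $S$ consist of one state $x$ with output $A$ and a self-loop. KAM exits after one iteration, without any split, and returns a copy of $S$. Here $\gamma(\widehat X_0)=\{A,AA,\ldots\}$ is not contained in $X_0^\star=\{A\}$. So the converse relation $\widehat S\preccurlyeq_\gamma S^\star$ violates (A1), and the second claim of [6, Thm. 4.6] is false under the printed definition of $\cong$.

**Example 5.2 (Stabilization).** Take initial states $a_1,a_2,a_3$ with distinct outputs $A_1,A_2,A_3$, and states $b_1,b_2,b_3$ with output $B$. Let

$$F(b_i)=\{a_i\},\quad F(a_1)=d_1:=\{b_1,b_3\},\quad F(a_2)=d_2:=\{b_2,b_3\},\quad F(a_3)=\{a_3,b_3\}.$$

KAM leaves the order in line 4 open. Let the second iteration treat its four leaves in the order of the cells $d_1,d_2,\{a_3\},\{b_3\}$.

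1. The first leaf adds $d_1$ to $\mathtt{Cover}$. It receives this block, and so does the fourth leaf.
2. The second leaf adds $d_2$ and receives this block.
3. The third leaf gets two children with cell $\{b_3\}$, with blocks $d_1$ and $d_2$.
4. The fourth leaf splits $\{b_3\}$ off $d_1$. This changes its own block and that of the first of these two children. The second child keeps $d_2$.

Every possible cell now belongs to $\mathtt{Cover}$, so every later node has its cell as its block. The only remaining split occurs at the second child and produces $\{b_3\}$ again. Hence the *set* $\mathtt{Cover}$ never changes after the second iteration.

Yet the system extracted in that iteration has the path $\{a_3\}\to d_2\to\{a_2\}$, while $A_3BA_2\notin\mathrm{EPrefs}(S)$. So equality in (A2) fails at $\rho=A_3B$. In this run the cell $\{b_3\}$ also carries two blocks after Refine has returned, contrary to [6, Lem. A.2]. Our proof does not need such uniqueness.

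**Example 5.3 (Blocking).** Take an initial state $a$ with output $A$, and states $b_1,b_2$ with output $B$. Let $F(a)=\{b_1\}$, $F(b_1)=\{b_1,b_2\}$ and $F(b_2)=\{a\}$. The second iteration splits off $\{b_1\}$ and extracts

$$\{a\}\to\{b_1\}\to\{b_1,b_2\},$$

where the last state has no successor. From then on every node has its cell as its block, so $\mathtt{Cover}$ has stabilized. Still, $ABBA\in\mathrm{EPrefs}(S)$ and $\alpha(ABBA)=\emptyset$.

Thus non-blocking cannot be dropped from Thm. 4.1(c). It is a property of the finite graph $\widehat S$, and should be checked before a system obtained by stopping KAM early is used for synthesis.

## References

[1] F. Bonchi and D. Pous. Checking NFA equivalence with bisimulations up to congruence. In *POPL*, 2013.

[2] P. Ganty, N. Manini, and F. Ranzato. Computing reachable simulations. arXiv:2204.11804, 2022.

[3] M. Khaled, K. Zhang, and M. Zamani. A framework for output-feedback symbolic control. arXiv:2011.14848, 2020.

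[4] G. A. Kildall. A unified approach to global program optimization. In *POPL*, 1973.

[5] D. Lee and M. Yannakakis. Online minimization of transition systems. In *STOC*, 1992.

[6] R. Majumdar, N. Ozay, and A.-K. Schmuck. On abstraction-based controller design with output feedback. In *HSCC*, 2020. Statement numbers refer to arXiv:2002.02687.

[7] K. L. McMillan. Lazy abstraction with interpolants. In *CAV*, 2006.

[8] R. Milner. An algebraic definition of simulation between programs. In *IJCAI*, 1971.

[9] C. S. Păsăreanu, R. Pelánek, and W. Visser. Predicate abstraction with under-approximation refinement. *Logical Methods in Computer Science*, 3(1), 2007.

[10] A. Nerode. Linear automaton transformations. *Proc. Amer. Math. Soc.*, 9(4), 1958.

[11] R. Paige and R. E. Tarjan. Three partition refinement algorithms. *SIAM J. Comput.*, 16(6), 1987.

[12] J. H. Reif. The complexity of two-player games of incomplete information. *J. Comput. Syst. Sci.*, 29(2), 1984.

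[13] G. Reissig, A. Weber, and M. Rungger. Feedback refinement relations for the synthesis of symbolic controllers. *IEEE Trans. Autom. Control*, 62(4), 2017.

[14] A.-K. Schmuck and M. Zareian. Abstraction-based output-feedback control with state-based specifications. arXiv:2104.10974, 2021.
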